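\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\MSRsq}{\textup{MSR}$(\square)$}

\title{Hardness of Monotone Sliding Reconfiguration for Identical Robots in Nearly Well-Formed and Line-Separable Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotone Sliding Reconfiguration for Identical Robots}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In Monotone Sliding Reconfiguration (MSR), labeled robots in the plane travel to their targets one at a time, and each robot moves only once. Geft, Halperin and Nakar proved that MSR is NP-hard in nearly well-formed environments, and also in the obstacle-free plane when a line separates the starts from the targets. Both proofs need squares of two sizes. We prove both results for identical robots. The first holds for grid-aligned unit squares among obstacles, even if all robots but one start one step from their targets. The second holds for axis-parallel unit squares and for unit discs, with only a constant number of robots off the grid. In these instances the start and target configurations are fully packed $n\times n$ grid blocks, apart from one window of constant size in each. For two blocks without windows we prove a dichotomy: either every instance has a solution, or the problem is NP-complete. Which of the two alternatives holds remains open.
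\end{abstract}

\section{Introduction}

Consider labeled robots that occupy interior-disjoint start positions in the plane, each with a target position of its own. The robots take turns. In its single turn, a robot slides along a curve of its choice to its target while the others stand still. \emph{Monotone Sliding Reconfiguration (MSR)} asks whether the turns can be ordered so that no collision occurs.

Hardness proofs for MSR confine the robots to narrow passages. Obstacles provide such passages, and so do robots that already stand on their targets. A difference in size also helps, since a passage can then admit some robots and exclude others. We show that MSR stays hard when all three devices are taken away. We also show that, when obstacles are present, it is hard for identical robots even if only one of them has to travel more than one step.

\smallskip
\noindent\textbf{Background and related work.}
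Minimizing the number of sliding moves is NP-hard for discs~\cite{DJ} and for pebbles on the grid~\cite{CDP}. Two cases of MSR are known to be easy. If each robot must move by one straight translation, a precedence graph decides the problem~\cite{coins}. In a \emph{well-formed environment (WFE)}~\cite{cap}, each robot has a path that avoids the starts and targets of all the others, so every order works.

The closest work to ours is by Geft, Halperin and Nakar~\cite{GHN}. Their main theorem states that MSR is NP-hard in four settings:
\begin{enumerate}[label=(\alph*)]
\item in a \emph{nearly WFE}, where a single robot lacks a path as above;
\item on the grid, when all robots but one move by one axis-parallel translation;
\item on an obstacle-free $3\times\ell$ grid, when a vertical line separates the starts from the targets;
\item in the unbounded obstacle-free plane, under the same line separability.
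\end{enumerate}
They regard (d) as the strongest of these. Parts (a) and (d) use squares of side lengths $1$ and $1+\varepsilon$, and the authors ask what happens for grid-aligned unit squares. They single out the instances whose starts and targets fill two $n\times n$ blocks separated by an empty column. For these they ask both whether the problem is NP-hard and whether an infeasible instance exists.

More recently, van der Horst et al.~\cite{HLOP} proved that labeled monotone reconfiguration of identical squares is NP-hard in bounded and unbounded domains. Bousquet et al.~\cite{BEMN} proved hardness on grids for instances that, when solvable, can be solved with edge-disjoint routes. To dispense with obstacles, both papers use robots whose start equals their target, which line separability rules out. We know of no earlier hardness proof for identical robots in setting (a) or (d).

\subsection*{Contribution}

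\textbf{Nearly well-formed environments.}
We prove NP-hardness for grid-aligned unit squares among obstacles when all starts and targets are distinct and every robot but one is adjacent to its target (Section~\ref{sec:wfe}). This answers the question of~\cite{GHN} for (a). It also shows that the restrictions of (a) and (b) can be imposed together, with translations of length one.

\smallskip
\noindent\textbf{The obstacle-free plane.}
We prove (d) for identical axis-parallel squares and for identical discs. Our instances consist of two full $n\times n$ blocks of grid-aligned robots, except that each block has a window of constant size in which the robots may lie off the grid and leave gaps. The constant is large, but it does not depend on $n$.

The proof has two parts. First we show that \emph{any} fixed infeasible instance whose starts and targets are separated by an empty column yields a hardness proof (Sections~\ref{sec:boot} and~\ref{sec:fill}). Only a constant number of copies of that instance are used, and the rest of the construction lies on the grid. Then we construct such an instance for discs and for squares (Section~\ref{sec:neg}).

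We do not settle the case in which every robot lies exactly on the grid. However, the first part of the proof reduces the two questions of~\cite{GHN} on $n\times n$ blocks to one: if a single infeasible instance exists, then the problem is NP-complete.

\smallskip
\noindent\textbf{Ideas from earlier work.}
From~\cite{GHN} we take the division of the robots into those that move before and after a pivot, the choice of the pivot as the first robot to leave a room, and the enclosure of a target by a diamond of four others. Turning a minimal infeasible instance into a forcing gadget is modeled on the argument of Kratochv\'il, Savick\'y and Tuza~\cite{KST} for satisfiability with few occurrences. The reduction of Section~\ref{sec:wfe} goes through paths that avoid forbidden pairs~\cite{GMO}. It is close in spirit to the hardness of paths with forbidden transitions in grids, due to Kant\'e et al.~\cite{KMMN}.

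\smallskip
\noindent\textbf{Notation and terminology.}
The robots of an instance are all axis-parallel squares of side $1$, or all congruent discs, which we scale to diameter $1$. The position of a robot is its center. We measure distance in the $L_\infty$ norm for squares and in the Euclidean norm for discs, so two robots collide exactly when their distance is less than $1$. A \emph{packing} is a set of positions without collisions. The start $s(r)$ and target $t(r)$ of a robot $r$ are its \emph{endpoints}. An instance is \emph{feasible} if it has a solution.

A \emph{cell} is a closed unit square centered at an integer point, and two cells are \emph{adjacent} if they share a side. A position is \emph{grid-aligned} if it is an integer point, and we then identify it with its cell. As in~\cite{GHN}, \MSRsq{} is the variant in which the robots and obstacles are grid-aligned unit squares.

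An instance is \emph{separated} if its workspace is the whole plane, without obstacles, and some vertical line has all starts on its left, all targets on its right, and distance at least $1$ from every endpoint. Separated instances are line separable in the sense of~\cite{GHN}. In a \emph{two-block instance}, the starts are the cells of an $n\times n$ block, and the targets are the cells of its translate by $(n+1,0)$. In a \emph{two-block instance with $w$-windows}, one $w\times w$ sub-block of each block is replaced by an arbitrary packing of robots contained in that sub-block. Both kinds of instances are separated.

\section{Hardness results}\label{sec:hard}

Our results are the following two theorems.

\begin{theorem}\label{thm:main}
There is a constant $w$ such that MSR is NP-hard for
\begin{enumerate}[label=\textup{(\roman*)},align=left]
\item \MSRsq{} with obstacles, where all endpoints are distinct and every robot except one starts adjacent to its target (so the instance is a nearly WFE),
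\end{enumerate}
and for the following unbounded, obstacle-free, line-separable variants:
\begin{enumerate}[label=\textup{(\roman*)},resume,align=left]
\item two-block instances with $w$-windows for axis-parallel unit squares,
\item two-block instances with $w$-windows for unit discs.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dichotomy}
If some separated instance of \MSRsq{} is infeasible, then \MSRsq{} is NP-complete for two-block instances. In particular, either all two-block instances are feasible, or deciding their feasibility is NP-complete.
\end{theorem}

Two simple tools restrict continuous motions. A \emph{fence} is a closed polygonal curve whose vertices are positions of stationary robots and whose edges have length less than $2$. Each point of a fence is at distance less than $1$ from a vertex, so the center of a moving robot never meets it. A fence \emph{surrounds} a point if it has nonzero winding number about that point. A robot at a surrounded point cannot get to infinity. The second tool lets us argue about cells even when some robots are off the grid; it is proved in Appendix~\ref{sec:missing}.

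\begin{observation}\label{obs:grid}
The cells met by the center of a moving robot form a connected set under adjacency. None of them is an obstacle or the position of a stationary grid-aligned robot.
\end{observation}

Conversely, a robot can slide between two adjacent cells that no other robot or obstacle overlaps.

\subsection{Nearly well-formed environments}\label{sec:wfe}

We reduce from the following problem, which is NP-complete~\cite{dBK}.

\smallskip
\noindent\textbf{Planar Monotone Rectilinear 3SAT.}
The input is a CNF formula $\phi$ with a crossing-free drawing. Each clause has at most three literals, which are all positive or all negative. The variables are disjoint segments of the $x$-axis. The positive clauses are horizontal segments above the axis, and the negative clauses are horizontal segments below it. Each clause is joined to its variables by vertical \emph{legs}. The question is whether $\phi$ is satisfiable.

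\smallskip
By doubling legs and perturbing the drawing, we may assume that each of the $m$ clauses has exactly three legs, that the legs have distinct $x$-coordinates, and that the clauses have distinct heights. On each side of the axis, number the clauses $1,2,\dots$ by increasing distance from it, and call this number the \emph{level} of the clause and of its legs. On a given side, no leg of level greater than $\ell$ lies between two legs of level $\ell$.

\smallskip
\noindent\textbf{The construction.}
We describe the free cells of an instance $M_1$; all other cells are obstacles. Some disjoint pairs of adjacent free cells are called \emph{dominoes}. Each domino holds one robot, which starts on one of its cells and has the other as its target. The only other robot is the \emph{pivot} $r^*$.

Put $W=m+1$ and $X=4W(3m+1)$. Assign column $4Wj$ to the $j$th leg from the left. We describe the upper half of $M_1$. The lower half is built in the same way from the negative clauses, with $y$ replaced by $-y$.

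For $0\le k\le m$, \emph{rail} $k$ consists of the cells $(x,6k+1)$ with $0\le x\le X$. An \emph{arch} $[a,b]$ of height $h$ on a rail consists of the cells at heights $1,\dots,h$ above the rail in columns $a$ and $b$, together with its \emph{roof}, the cells at height $h$ in columns $a,\dots,b$.

Consider a leg of level $\ell$ in column $c$. We delete the cell of rail $0$ in column $c$. For $0\le k<\ell$, we put the \emph{wire arch} $[c-k-1,c+k+1]$ of height $5$ on rail $k$. Its roof lies directly below rail $k+1$, and each roof cell forms a domino with the rail cell above it. We call these rail cells the \emph{stretch} of the leg on rail $k+1$. For $k\ge1$, the wire arch on rail $k$ bypasses the stretch on that rail.

Next consider a clause of level $\ell$ with legs in columns $c_1<c_2<c_3$. We put four arches on rail $\ell$ (Figure~\ref{fig:clause}):
\begin{align*}
A_1&=[c_1-W,\;c_1+W], & A_2&=[c_1+W+1,\;c_3+W+2],\\
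A_3&=[c_2-W,\;c_2+W], & A_4&=[c_2+W+1,\;c_3+W].
\end{align*}
The arch $A_2$ has height $4$, and the others have height $2$. The arches $A_1$ and $A_2$ touch in two pairs of adjacent cells, and so do $A_3$ and $A_4$. These four pairs are dominoes. By the property of levels, no wire arch on rail $\ell$ lies between $c_1$ and $c_3$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.42,font=\small]
\draw (0,0)--(21,0);
\draw (1,0)--(1,1.3)--(5,1.3)--(5,0);
\draw (5.4,0)--(5.4,3)--(19.6,3)--(19.6,0);
\draw (8,0)--(8,1.3)--(12,1.3)--(12,0);
\draw (12.4,0)--(12.4,1.3)--(19,1.3)--(19,0);
\foreach \x in {5,12}{\foreach \y in {0.65,1.25}{\draw[line width=2pt] (\x,\y)--(\x+0.4,\y);}}
\foreach \x/\i in {3/1,10/2,17/3}{\draw[line width=3pt,gray] (\x-1,0)--(\x+1,0);\node at (\x,-0.8) {$c_{\i}$};}
\node at (3,1.9) {$A_1$};\node at (12.5,3.6) {$A_2$};
\node at (10,1.9) {$A_3$};\node at (15.7,1.9) {$A_4$};
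\end{tikzpicture}
\caption{A clause on its rail, drawn schematically. The three stretches are gray. The short bars are the dominoes between arches.}
\label{fig:clause}
\end{figure}

It remains to connect the rails. We add the cell $(x,0)$, called a \emph{rung}, for $x=0$, for $x=X$, and for each $x$ midway between consecutive legs that belong to different variables. Between its two rungs, each variable now has an upper and a lower \emph{lane}. A lane follows rail $0$ of its half and detours through the wire arches on that rail. In the upper half we join rails $k$ and $k+1$ by a vertical path, in column $X$ for even $k$ and in column $0$ for odd $k$. In the lower half the roles of the two columns are exchanged. The pivot starts at the loose end of the lowest rail, and its target is the loose end of the highest rail.

The instance has polynomial size and satisfies the restrictions of Theorem~\ref{thm:main}(i). That part of the theorem follows from the next lemma.

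\begin{lemma}
$M_1$ is feasible if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
Call a simple path of free cells from $s(r^*)$ to $t(r^*)$ \emph{legal} if it contains at most one cell of each domino. When $r^*$ moves, one cell of each domino is occupied, so a solution yields a legal path by Observation~\ref{obs:grid}. Conversely, given a legal path, we move the domino robots that start on it, then $r^*$, and then the rest. It therefore suffices to show that a legal path exists exactly when $\phi$ is satisfiable.

Let $\pi$ be a legal path. It never steps from one cell of a domino to the other. Hence it can enter or leave an arch only at its two ends, and it uses each arch entirely or not at all. It must pass between columns $0$ and $X$ along the lanes, and again along each rail $k\ge1$ and its arches. So $\pi$ contains a whole lane of every variable, and if it avoids a cell of a rail $k\ge1$, then it uses an arch of that rail over the cell.

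Set a variable to false if $\pi$ contains its upper lane, and to true otherwise. Consider a leg of level $\ell$ whose literal is false. The path uses its wire arch on rail $0$, and therefore avoids its stretch on rail $1$. If $\ell>1$, the only arch over that stretch is the next wire arch of the leg, so $\pi$ uses it too. By induction, $\pi$ avoids the stretch on rail $\ell$. Suppose that all three literals of a clause are false. Then $\pi$ uses $A_1$, which excludes $A_2$. So it uses both $A_3$ and $A_4$, which is not legal. Thus $\phi$ is satisfied.

Now take a satisfying assignment. Use the upper lanes of the false variables and the lower lanes of the true ones. Follow the other rails, with the following detours. Use all wire arches of the legs with false literals. In each clause choose a true leg, and use $\{A_2\}$, $\{A_1,A_4\}$ or $\{A_1,A_3\}$ according to whether it is the first, second or third leg. This path uses no two touching clause arches. It meets only stretches of true legs and only wire arches of false legs. Hence it is legal.\qed
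\end{proof}

\subsection{Hardness from a single infeasible instance}\label{sec:boot}

Throughout this subsection and the next, $I$ is a fixed infeasible separated instance with rational coordinates, for squares or for discs. From $I$ and a formula $\phi$ we build a separated instance $M_2$ for the same shape.

\smallskip
\noindent\textbf{The two sides of a separated instance.}
An order of the robots is \emph{start-valid} if every robot can travel from its start to infinity while avoiding the later robots placed at their starts. It is \emph{target-valid} if every robot can travel from its target to infinity while avoiding the earlier robots placed at their targets. It is \emph{valid} if it is both. The two conditions turn into each other when the order is reversed and starts and targets are exchanged. Deleting robots preserves both. The following lemma is proved in Appendix~\ref{sec:missing}.

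\begin{lemma}\label{lem:sides}
A separated instance is feasible if and only if it has a valid order.
\end{lemma}

We may therefore describe the \emph{start side} and the \emph{target side} in two different planes, and translate them apart at the end. We assemble each side from \emph{pieces}. A piece is a packing inside a rectangle of cells, its \emph{box}, whose boundary cells form an empty \emph{frame}. The boxes on a side are disjoint, and pieces are translated only by integer vectors. A robot that reaches its frame can continue to infinity through frames and cells outside the boxes. Hence validity can be checked one piece at a time.

\smallskip
\noindent\textbf{A robot that cannot move first.}
We first extract a forcing gadget from $I$. One of its robots has no start yet, and is ignored in the definition of start-validity.

\begin{lemma}\label{lem:guard}
There are a finite set $Q$ of robots with starts and targets, and a robot $g$ with only a target, such that $Q\cup\{g\}$ has a valid order but no valid order begins with $g$. If $I$ is grid-aligned, then so are all these positions.
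\end{lemma}

\begin{proof}
List the robots of $I$ as $r_1,\dots,r_p$ by nondecreasing $x$-coordinate of their starts. Call an order \emph{$k$-valid} if it is target-valid and its restriction to $r_{k+1},\dots,r_p$ is start-valid. No order is $0$-valid. Sorting the targets from left to right gives a $p$-valid order, since each robot can then leave its target horizontally to the right. Let $k\ge1$ be the least index for which a $k$-valid order exists.

Let $g=r_k$, and let $Q$ consist of the other robots. Keep all targets and the starts of $r_{k+1},\dots,r_p$. Give each of $r_1,\dots,r_{k-1}$ a new start that is a piece consisting of a single cell. The valid orders are now exactly the $k$-valid orders. Suppose that one of them begins with $g$. From its original start, $g$ can leave horizontally to the left without meeting $r_{k+1},\dots,r_p$, and after that it obstructs none of their departures. So the order is $(k-1)$-valid, contrary to the choice of $k$.\qed
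\end{proof}

We call $g$ the \emph{guard} of the gadget.

\smallskip
\noindent\textbf{The room.}
Fix a $b\times b$ box, with an empty frame, for the starts of $Q$. Fix an integer $k$ with $k^2\ge4kb+72$, and take $k^2$ copies of the gadget. The targets of each copy form one piece. On the start side, the $k^2$ boxes tile a $kb\times kb$ square, the \emph{room}. The room is encircled by a ring of $4kb+4$ cells. Choose a ring cell on the right side that is not a corner. This cell and the seven cells to its right form the \emph{exit}. The \emph{wall} consists of the other ring cells and the $14$ cells directly above and below those seven.

Make the $4kb+17$ wall cells the starts of distinct guards. At least $55$ guards remain without a start. Make the exit cells the starts of eight new robots, which have no targets yet. The room, wall and exit form one piece.

Given a valid order of the finished instance, let the \emph{pivot} $r^*$ be the first robot in the order that starts in the room. A robot is \emph{early} if it precedes $r^*$ and \emph{late} if it follows $r^*$. By Lemma~\ref{lem:guard}, each guard follows a room robot of its own copy, so every guard is late. Thus the wall is intact when $r^*$ moves. By Observation~\ref{obs:grid}, the pivot passes through all exit cells, so the eight exit robots are early.

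\smallskip
\noindent\textbf{Blockers and probes.}
An \emph{early blocker} is a robot that has been shown to be early in every valid order and has no target yet. A \emph{late blocker} has been shown to be late in every valid order and has no start yet. We \emph{spend} a blocker by assigning its missing endpoint. So far we have $8$ early blockers and at least $55$ late blockers.

A \emph{cage} is a piece made of a center cell and its four neighbors. An \emph{early probe} is a new robot whose target is the center of a cage, where the other four cells are the targets of four early blockers. The probe must precede one of them, so it is early. We remain free to choose its start. Symmetrically, a \emph{late probe} starts at the center of a cage formed by the starts of four late blockers. It is late, and we remain free to choose its target.

\smallskip
\noindent\textbf{Amplifiers.}
We next produce more blockers than we spend, using only grid-aligned robots. Give the cell $(x,y)$ the diagonal coordinates $\langle d,h\rangle=\langle x-y,x+y\rangle$. Then $d\equiv h\pmod2$, and the neighbors of the cell are $\langle d\pm1,h\pm1\rangle$. An \emph{amplifier} is the piece formed by all cells with $0\le d\le6$ and $0\le h\le29$.

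Its \emph{wall} consists of the cells with $d\in\{0,3,6\}$ or $h=0$; there are $3\cdot15+2=47$ of them. The other cells form two \emph{channels}, one with $d\in\{1,2\}$ and one with $d\in\{4,5\}$. Each channel is a path with one cell for each $h=1,\dots,29$. Apart from the cell with $h=29$, a channel cell is adjacent only to wall cells and to its neighbors on this path. Every wall cell is adjacent to a channel cell or to a cell outside the amplifier.

In a \emph{start amplifier}, the wall cells are the starts of $47$ late blockers. The two channel cells with $h=1$ are the starts of two early probes. The other $56$ channel cells are the starts of new robots. The probes are early and the wall is late, so each probe must travel the whole length of its channel. The $56$ new robots therefore precede the probes, and they become early blockers. In total we spend $47$ late and $8$ early blockers, and gain $56$ early blockers.

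A \emph{target amplifier} is the same construction with starts and targets exchanged, and with early and late exchanged. It spends $47$ early and $8$ late blockers, and gains $56$ late blockers.

A \emph{round} builds a start amplifier and then a target amplifier, each from blockers that exist beforehand. If there are $e\ge8$ early and $\ell\ge55$ late blockers, the stock changes as
\[
(e,\ell)\;\longrightarrow\;(e+48,\;\ell-47)\;\longrightarrow\;(e+1,\;\ell+1).
\]
So rounds can be repeated indefinitely, and $j$ rounds leave at least $j$ blockers of each kind.

\smallskip
\noindent\textbf{Encoding a formula.}
Let $\phi$ be a CNF formula with at most three literals per clause and at most three occurrences per variable. Satisfiability of such formulas is NP-complete, by a reduction from 3SAT of linear size~\cite{tovey}. Repeat literals so that every clause has exactly four, and create a \emph{literal robot} for every occurrence of a literal.

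Suppose that a variable has $p$ positive and $q$ negative occurrences. Its piece on the start side has an early probe at $(0,0)$. The robots of the positive occurrences start at $(-1,0),\dots,(-p,0)$, and those of the negative occurrences start at $(1,0),\dots,(q,0)$. The cells $(x,\pm1)$ with $-p\le x\le q$ are the starts of late blockers.

Each clause has a cage on the target side. Its center is the target of a late probe, and its other cells are the targets of the four literal robots of the clause.

These pieces and their probes need $O(|\phi|)$ blockers, which we obtain from $O(|\phi|)$ rounds. Every unspent blocker receives a single-cell piece as its missing endpoint. This completes $M_2$. It has $O(|\phi|)$ pieces, each of bounded size.

\begin{lemma}\label{lem:M2}
$M_2$ is feasible if and only if $\phi$ is satisfiable.
\end{lemma}

\begin{proof}
Take a valid order. The probe of a variable is early, while the rows above and below it are late. So the probe leaves along its own row, and either all positive or all negative literal robots of the variable are early. Set the variable to false if all its positive literal robots are early, and to true otherwise. Then the robot of every false literal is early. The probe of a clause is late and precedes one of the four literal robots of the clause. That robot is late, so its literal is true.

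Conversely, given a satisfying assignment, order the robots as follows.
\begin{enumerate}
\item For each variable, move the robots of its false literal from the outside inwards, and then its probe.
\item Treat the start amplifiers from the last built to the first built. In each, move the channel robots, including the probes, by decreasing $h$.
\item Move the exit robots from right to left. Then move the copies of the gadget one after another, each in a valid order from Lemma~\ref{lem:guard}, guard included.
\item Treat the target amplifiers from the first built to the last built. In each, move the channel robots, including the probes, by increasing $h$.
\item Move the probes of the clauses. Then move the remaining literal robots, from the outside inwards.
\end{enumerate}
Early blockers move in steps 2 and 3, and late blockers move in steps 3 and 4. We check each kind of piece.

\emph{The room and the copies.} The exit is cleared before any room robot or guard moves. A room robot reaches the frame of its copy by the choice of the order, and these frames lead to the exit. Every wall cell is adjacent to the exit or to the outside. The target piece of each copy is filled in a target-valid order.

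\emph{Amplifiers.} The channels of a start amplifier are emptied from their open ends in step 2. Its wall robots move later, when each of them has a way out. Symmetrically, the wall of a target amplifier is placed while its channels are empty, and the channels are filled from their closed ends in step 4.

\emph{Variables and single cells.} Each robot in the middle row of a variable finds that row empty on one side. The other two rows, and the single cells, are always accessible.

\emph{Cages.} The outer cells of a cage are always accessible, so only the center matters. The cage of an early probe is made of exit robots and of robots from start amplifiers built before that probe. All of these move after the probe. The cage of a late probe is made of guards and of robots from target amplifiers built before that probe. All of these move before the probe. Finally, the probe of a clause precedes the robot of a true literal of the clause.

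Hence the order is valid.\qed
\end{proof}

\subsection{Filling the blocks}\label{sec:fill}

We now add robots to $M_2$ until both configurations are blocks.

\begin{lemma}\label{lem:fill}
There is a constant $w$, depending only on $I$, for which we can construct in polynomial time a two-block instance $M_3$ with $w$-windows and $O(|\phi|)$ robots that is feasible if and only if $M_2$ is feasible. If $I$ is grid-aligned, then $M_3$ can be taken without windows.
\end{lemma}

\begin{proof}
Adding robots cannot make an infeasible instance feasible. It therefore suffices to extend a valid order whenever we add robots.

First we deal with the room and the target pieces of the $k^2$ copies. These are the only pieces that depend on $I$, and they have constant total size. Every other piece is grid-aligned and meets each row in an interval, so each empty cell of its box is joined to its frame by empty cells.

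In general, we place the pieces that depend on $I$ in one $w\times w$ window on each side. We make the two windows hold equally many endpoints, by adding a constant number of robots whose endpoints are single-cell pieces, one inside a window and one outside. From now on a window, with a frame of empty cells around it, counts as one box.

If $I$ is grid-aligned, we use no windows. Instead we fill, one at a time, the empty cells that are not joined to their frame by empty cells. For such a cell $c$ on the start side, add a robot with start $c$ and a single-cell piece as its target. Insert it into the order at the first moment when $c$ is joined to infinity by empty cells. By Observation~\ref{obs:grid}, each earlier robot has a way out along a simple path of cells. This path avoids $c$ by the choice of the moment, so the order stays valid. The target side is symmetric. Only a constant number of robots are added.

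In both cases, place the boxes of each side in the lower half of an $n\times n$ block, where $n$ is even and $n^2=O(|\phi|)$. A \emph{hole} is an empty cell of a lower half that lies outside the window, if there is one. The two sides have the same number $p\le n^2/2$ of holes. On each side, the holes form a connected set that contains the bottom row. The \emph{depth} of a hole is its distance from the bottom row within this set.

Form two lists, each of $p+n^2/2$ cells. The first consists of the start-side holes by increasing depth, followed by the upper half of the start block, row by row from the top. The second consists of the upper half of the target block, row by row from the bottom, followed by the target-side holes by decreasing depth. For each $i$, add a robot whose start and target are the $i$th entries of the two lists. This gives $M_3$.

Move the first $p$ new robots, then the old robots in their valid order, and then the remaining new robots. A new robot reaches infinity from either endpoint through holes of smaller depth, or straight upwards. While the old robots move, all holes on both sides are empty, because $p\le n^2/2$. Each old robot therefore reaches the frame of its box as before, and continues through holes to the bottom row. So the order is valid.\qed
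\end{proof}

Lemmas~\ref{lem:M2} and~\ref{lem:fill} give the hardness in Theorem~\ref{thm:dichotomy}. Membership in NP holds because the validity of an order can be checked by graph searches on the grid. The same two lemmas give parts (ii) and (iii) of Theorem~\ref{thm:main} as soon as we have an instance $I$ for each shape.

\section{Infeasible instances with identical robots}\label{sec:neg}

We now construct these instances. By Lemma~\ref{lem:sides}, it is enough to give two packings, labeled by the same robots, that have no valid order. In both constructions a group of \emph{inner} robots starts inside a barrier of other robots. We show that none of the inner robots can be the first of its group to move.

\subsection{Unit discs}

The instance for discs adapts to triangles an idea of~\cite{GHN}, which is to let the targets of the barrier be an enlarged copy of its starts.

Consider the lattice generated by $a=(1,0)$ and $b=(\frac12,\frac78)$, triangulated by the edges in directions $a$, $b$ and $b-a$. Its points form a packing. Each triangle has sides of length $1$ or $\sqrt{65}/8$, and medians of length at most $7/8$. Let $H_j$ be the hexagonal ring of lattice points at graph distance $j$ from the origin. There are $78$ triangles between $H_6$ and $H_7$, and $91$ points in $H_0\cup\dots\cup H_5$.

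For each $p\in H_6\cup H_7$, create a robot with start $p$ and target $\frac74p$. For each of the $78$ triangles, create an inner robot whose target is $\frac74$ times the centroid of the triangle. The inner robots start at distinct points of $H_0\cup\dots\cup H_5$. All lattice points and centroids belong to the lattice $\{(i/2,\,7j/24): i\equiv j\pmod 2\}$, whose minimum distance is $\sqrt{193}/24>4/7$. So the targets form a packing as well.

\begin{lemma}\label{lem:discs}
This instance has no valid order.
\end{lemma}

\begin{proof}
Each of the $78$ triangles has two sides that join $H_6$ to $H_7$. Connect their midpoints by a segment. These segments form a closed curve around the inner starts. In a valid order, the center of the first inner robot meets this curve in some triangle $\Delta$. By convexity, the meeting point is within distance $7/8$ of all three vertices of $\Delta$. So the three robots that start at these vertices have already moved. Their targets are at pairwise distance at most $7\sqrt{65}/32<2$, and thus form a fence. It surrounds the target of the inner robot of $\Delta$, which comes later than these three robots. This is a contradiction.\qed
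\end{proof}

\subsection{Unit squares}

For squares we use three gadgets. A \emph{chain} prevents three consecutive robots of a sequence from all moving before the inner robots. A \emph{lens} uses two chains to force one of two given robots to move before the inner robots. Ten lenses then force a fence around an inner target.

To keep the coordinates integral, we scale by $4$ in this subsection. Two squares now collide when their distance is less than $4$, and the edges of a fence have length less than $8$.

\smallskip
\noindent\textbf{Pockets.}
The \emph{pocket} $\Pi$ is the following packing of eleven positions (Figure~\ref{fig:squares}):
\[
\begin{array}{llll}
\text{center:}\quad & V=(0,-2), & &\\
\text{sides:} & L=(-4,0), & R=(4,0), &\\
\text{floors:} & F^-=(-3,-7),\quad & F^+=(3,-6),\quad &\\
\text{lids:} & U_1=(0,2), & U_2=(-2,6), & U_3=(2,6),\\
\text{caps:} & C_1=(-6,7), & C_2=(0,10), & C_3=(6,4).
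\end{array}
\]
For each floor $F$ and each $j\in\{1,2,3\}$, consider the closed polygons
\begin{equation}\label{eq:fences}
F,\,L,\,U_j,\,R\qquad\text{and}\qquad F,\,L,\,C_1,\,C_2,\,C_3,\,R.
\end{equation}
All their edges have length at most $7$. They surround $V$, because $V$ is interior to the triangle $FLR$ and the rest of each polygon runs from $L$ to $R$ in the half-plane $y\ge0$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.15,font=\scriptsize]
\foreach \x/\y/\n in {-3/-7/{F^-},3/-6/{F^+},-4/0/L,4/0/R}
 {\draw[fill=gray!45] (\x-2,\y-2) rectangle (\x+2,\y+2);\node at (\x,\y) {$\n$};}
\foreach \x/\y/\n in {-6/7/{C_1},0/10/{C_2},6/4/{C_3}}
 {\draw[fill=gray!15] (\x-2,\y-2) rectangle (\x+2,\y+2);\node at (\x,\y) {$\n$};}
\foreach \x/\y/\n in {0/-2/V,0/2/{U_1},-2/6/{U_2},2/6/{U_3}}
 {\draw (\x-2,\y-2) rectangle (\x+2,\y+2);\node at (\x,\y) {$\n$};}
\begin{scope}[shift={(34,1)}]
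\foreach \x/\y/\n/\m in {-12/0/1/6,-4/0/1/6,-8/2/2/7,-8/6/2/7,-2/4/3/8,-2/8/3/8,2/4/4/9,2/8/4/9,8/2/5/10,8/6/5/10}
 {\draw[fill=gray!25] (\x-2,\y-2) rectangle (\x+2,\y+2);\node at (\x,\y) {\n};
  \begin{scope}[rotate=180]
  \draw[fill=gray!25] (\x-2,\y-2) rectangle (\x+2,\y+2);\node at (\x,\y) {\m};
  \end{scope}}
\draw (-2,-2) rectangle (2,2);\node at (0,0) {$z$};
\end{scope}
\end{tikzpicture}
\caption{Left: the pocket $\Pi$. Right: the pairs $D_1,\dots,D_{10}$ around the target of $z$.}
\label{fig:squares}
\end{figure}

\smallskip
\noindent\textbf{Chains.}
We link pockets that open alternately upwards and downwards. Let $\tau=(14,1)$, and let $\rho$ be the point reflection $\rho(p)=(7,-6)-p$. For $j\in\mathbb Z$, put
\[
\Pi_{2j}=\Pi+j\tau,\qquad \Pi_{2j+1}=\rho(\Pi)+j\tau .
\]
Define points $q_i$ by $(q_{-2},q_{-1},q_0,q_1)=(F^-,L,R,F^+)$ and $q_{i+4}=q_i+\tau$. We have $\rho(R)=q_1$, $\rho(L)=q_2$, $\rho(F^+)=q_0$ and $\rho(F^-)=q_3$. So, for every $k$, the sides of $\Pi_k$ are $q_{2k-1}$ and $q_{2k}$, and its floors are $q_{2k-2}$ and $q_{2k+1}$. A short calculation, given in Appendix~\ref{sec:missing}, shows that the pockets fit together.

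\begin{lemma}\label{lem:packing}
The union of the pockets $\Pi_k$ is a packing, and different pockets share no positions other than the points $q_i$.
\end{lemma}

A \emph{chain} of length $N$ consists of robots $a_1,\dots,a_N$ with $t(a_i)=q_i$. Their starts will be chosen later. For each $k=1,\dots,\lfloor N/2\rfloor$, the chain has a \emph{group} of seven further robots $v,u_1,u_2,u_3,c_1,c_2,c_3$. Their targets lie in $\Pi_k$. Their starts lie in a separate translate of $\Pi$, which is used by this group only. The positions within the two pockets are:
\[
\begin{array}{l|ccccccc}
\text{robot} & \;v\; & \;u_1\; & \;u_2\; & \;u_3\; & \;c_1\; & \;c_2\; & \;c_3\;\\ \hline
\text{start} & V & L & R & F^+ & U_1 & U_2 & U_3\\
\text{target}\; & V & U_1 & U_2 & U_3 & C_1 & C_2 & C_3
\end{array}
\]

\begin{lemma}\label{lem:chain}
In a valid order, no three consecutive robots $a_i,a_{i+1},a_{i+2}$ of a chain all precede every robot of its groups.
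\end{lemma}

\begin{proof}
Suppose that they do. Three consecutive indices consist of a pair $2k-1,2k$ and one of $2k-2$ and $2k+1$, for some $1\le k\le\lfloor N/2\rfloor$. Consider group $k$. When $v$ moves, both sides and a floor of $\Pi_k$ are occupied.

If some $u_j$ preceded $v$, then the first polygon in~\eqref{eq:fences} would be a fence around $t(v)$. So $u_1,u_2,u_3$ are still at their starts when $v$ moves. These are both sides and a floor of the pocket around $s(v)$. If some $c_j$ were also still at its start, then the first polygon in~\eqref{eq:fences} would be a fence around $s(v)$. So $c_1,c_2,c_3$ all precede $v$. But now the second polygon in~\eqref{eq:fences} is a fence around $t(v)$, a contradiction.\qed
\end{proof}

\noindent\textbf{Lenses.}
Let $m$ be a positive integer. For each integer $i$ with $|i|\le2m-1$, put $d=2m-|i|$ and
\[
y_i=\begin{cases}\lfloor d/2\rfloor+1 & \text{if $d$ is even,}\\ \lfloor d/2\rfloor+6 & \text{if $d$ is odd.}\end{cases}
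\]
The \emph{lens} $\Lambda_m$ consists of an \emph{upper arc} of points $(2i,y_i)$, a \emph{lower arc} of points $(2i,-y_i)$, and two \emph{tips} $(\pm4m,0)$. It has the following properties.
\begin{enumerate}[label=(L\arabic*),align=left]
\item \emph{It is a packing.} Consecutive points of an arc differ in height by $4$ or $5$, and other points of the same arc differ in $x$ by at least $4$. The two arcs do not collide because $y_i\ge2$. The three points of an arc nearest to a tip are at distances $6$, $4$ and $7$ from it, and the others are farther away.
\item \emph{Two points of an arc whose indices differ by at most $3$ are at distance at most $6$.} Their $x$-coordinates differ by at most $6$. Their heights differ by at most $1$ if the indices have the same parity, and by $3$, $4$, $5$ or $6$ otherwise.
\item \emph{The norm $\nu(x,y)=|x|/4+|y|$ takes only the values $m$, $m+1$ and $m+\frac{11}2$ on $\Lambda_m$.} This follows from $|x|/4=m-d/2$ on the arcs.
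\end{enumerate}
Note also that $\nu$ differs by less than $5$ between any two points at distance less than $4$.

Suppose that both tips are occupied and that neither arc has three consecutive vacant points. By (L2) and the distances in (L1), the occupied points in cyclic order form a fence. It runs from one tip to the other above the $x$-axis and returns below it, so it surrounds the origin. Each of its points is at distance less than $4$ from a vertex, and hence has $\nu>m-5$. So the fence surrounds the whole convex region $\{\nu\le m-5\}$.

\smallskip
\noindent\textbf{Ten pairs.}
Define the following pairs of positions (Figure~\ref{fig:squares}):
\begin{gather*}
D_1=\{(-12,0),(-4,0)\},\quad D_2=\{(-8,2),(-8,6)\},\quad D_3=\{(-2,4),(-2,8)\},\\
D_4=\{(2,4),(2,8)\},\quad D_5=\{(8,2),(8,6)\},\quad D_{5+j}=-D_j\ \ (1\le j\le5).
\end{gather*}
These twenty points and the origin form a packing. Each point of a pair is within distance $6$ of both points of the next pair, in cyclic order. So any choice of one occupied point from each pair gives a fence. This fence runs from the negative $x$-axis through the upper half-plane to the positive $x$-axis, and returns through the lower half-plane. It therefore surrounds the origin.

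\smallskip
\noindent\textbf{The instance.}
On the start side, take the ten nested lenses $\Lambda_{m+11j}$ for $j=1,\dots,10$. By (L1) and (L3), their union is a packing. The points of each of the twenty arcs, from left to right, are the starts of the robots $a_1,a_2,\dots$ of a chain. The two tips of the $j$th lens are the starts of two robots whose targets are the points of $D_j$. One more robot $z$ has its target at the origin, in the middle of the ten pairs. On the target side, the twenty chains and the system of pairs are placed far from each other.

The \emph{inner} robots are $z$ and the robots of all groups. We place their starts in the region $\{\nu\le m\}$, where they collide with no lens. There are $O(m)$ groups, each of bounded size, and the region contains a square of side $m$. So they fit when $m$ is a sufficiently large constant.

\begin{lemma}\label{lem:squares}
This instance has no valid order.
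\end{lemma}

\begin{proof}
Suppose that it has one, and let $r^*$ be the first inner robot in it. By Lemma~\ref{lem:chain}, no arc has three consecutive vacant points when $r^*$ moves. If both tips of some lens were still occupied, a fence would surround $s(r^*)$. So in each of the ten lenses a tip robot precedes $r^*$. The targets of these ten robots form a fence around $t(z)$. Since $z$ is an inner robot, all ten precede $z$, which is a contradiction.\qed
\end{proof}

Taking for $I$ the instances of Lemmas~\ref{lem:squares} and~\ref{lem:discs}, and applying Lemmas~\ref{lem:M2} and~\ref{lem:fill}, proves parts (ii) and (iii) of Theorem~\ref{thm:main}.

\section{Conclusion}

Robots of different sizes are not needed for the hardness of MSR, either in nearly well-formed environments or in the obstacle-free plane with line-separable configurations. In the latter setting, one infeasible instance of constant size is enough to force an order on a few robots. Grid-aligned amplifiers then extend this to arbitrarily many robots.

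\smallskip
\noindent\textbf{Additional results.}
The reductions for Theorem~\ref{thm:main}(ii) and (iii) have linear size. By the sparsification lemma~\cite{IPZ}, the Exponential Time Hypothesis therefore rules out a $2^{o(N)}$-time algorithm for these variants, where $N$ is the number of robots. In the unbounded line-separable setting, \cite{GHN} obtained such a bound for squares of two sizes.

In Theorem~\ref{thm:main}(ii) we may also require that every endpoint is within distance $\varepsilon$ of an integer point, for any fixed rational $\varepsilon\in(0,1)$. After scaling back, the coordinates in Lemma~\ref{lem:squares} are multiples of $1/4$. Let $f$ be the increasing piecewise linear bijection of $\mathbb R$ that interpolates $f(0)=0$, $f(3/4)=\varepsilon$ and $f(1)=1$ and satisfies $f(x+1)=f(x)+1$. Then $|f(x)-f(x')|<1$ if and only if $|x-x'|<1$. Applying $f$ to both coordinates thus preserves packings and valid orders. We take the resulting instance as $I$, and recall that the reduction translates its parts only by integer vectors.

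\smallskip
\noindent\textbf{Future work and open problems.}
The main open problem is still whether an infeasible two-block instance exists. By Theorem~\ref{thm:dichotomy}, any one infeasible separated instance on the grid would settle both this question and the complexity of the problem. Our pockets and lenses rely on squares that are offset against each other, and we know no substitute for them on the grid. It would also be interesting to know how few off-grid squares suffice for hardness, and whether Theorem~\ref{thm:main}(i) holds in a rectangle without obstacles.

\appendix
\section{Missing proofs}\label{sec:missing}

\begin{proof}[of Observation~\ref{obs:grid}]
A point of a cell is at distance less than $1$ from the center of the cell, in both norms. This gives the second claim. For the first, suppose that the cells met by the path split into two nonempty classes with no adjacency between them. The unions of the two classes are closed sets that cover the path, so some point of the path lies in both. All cells that contain this point are met by the path, and they are connected under adjacency. This is a contradiction.\qed
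\end{proof}

\begin{proof}[of Lemma~\ref{lem:sides}]
Let $\lambda$ be the separating line. A robot centered on $\lambda$ or to its left collides with no robot at a target. A robot centered on $\lambda$ or to its right collides with no robot at a start.

In a solution, every path meets $\lambda$. Follow it from the start to its first point on $\lambda$, and continue along $\lambda$ to infinity. This shows that the order is start-valid. Following the path backwards from the target shows that the order is target-valid.

Conversely, take a valid order and a robot $r$. Follow its path from $s(r)$ to infinity until it meets $\lambda$, or until it leaves a large disc that contains all robots. In the second case, go around the disc within the left half-plane to $\lambda$. In the same way, connect $t(r)$ to $\lambda$ within the right half-plane. Joining the two paths along $\lambda$ gives a collision-free move for $r$.\qed
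\end{proof}

\begin{proof}[of Lemma~\ref{lem:packing}]
The set $\Pi$ is a packing by inspection. The $x$-coordinates in $\Pi_k$ lie in $[7k-6,7k+6]$, so pockets whose indices differ by at least $3$ do not collide.

If the indices differ by $2$, then by symmetry we may compare $\Pi$ with $\Pi+\tau$. The only pair of points whose $x$-coordinates differ by less than $4$ is $C_3=(6,4)$ and $C_1+\tau=(8,8)$. Their heights differ by $4$.

If the indices differ by $1$, then after a translation we compare $\Pi$ with $(7,-6)-\Pi$ or with $(-7,-7)-\Pi$. A collision or a shared position requires points $p,p'\in\Pi$, possibly equal, whose sum is at distance less than $4$ from $(7,-6)$ or from $(-7,-7)$. Such a sum has its $y$-coordinate in $[-10,-3]$, and its $x$-coordinate is at least $4$ in absolute value. The sums that satisfy the condition on $y$ are
\[
F^-+\{L,R,V,U_1,C_3\},\qquad F^++\{L,R,V,U_1\},\qquad V+V.
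\]
Their $x$-coordinates are $-7,1,-3,-3,3$ in the first family, $-1,7,3,3$ in the second, and $0$ for the last sum. Only $F^-+L=(-7,-7)$ and $F^++R=(7,-6)$ remain. In these two cases the positions coincide exactly, and they are the shared points $q_i$.\qed
\end{proof}

\end{document}
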